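# The Independence That Occam's Razor Needs: Classification Noise in Decision Lists and Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakakibara's noise-tolerant Occam algorithms learn decision lists and decision trees when labels are reversed independently. We ask how much of this independence is needed. We fix a noise rate in $(0,1/2)$ and require only that, given the unlabeled sample, any $t$ of the errors be independent. For fixed $k$, we show that Occam's razor remains valid for $k$-DL with polynomial sample size if and only if $t=\Omega(n^k/\log n)$. For decision trees of any fixed positive rank, the threshold is $n/\log n$. The same thresholds govern all learners. Above them, $\mathrm{poly}(n)/\epsilon$ examples suffice. Below them, $\mathrm{poly}(n)/\epsilon^{2-\kappa}$ examples do not suffice for any $\kappa>0$, whatever the running time. The exponent 2 is attained in polynomial time, up to logarithmic factors, even for $t=2$. More generally, up to factors polynomial in $n$, the best coefficient in a sample bound linear in $1/\epsilon$ is $2^{\Theta(n/t)}$ for trees and $2^{\tilde\Theta(n/t^{1/k})}$ for lists. No complexity assumption is used.

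**Keywords.** classification noise, limited independence, Occam algorithms, sample complexity, decision lists, decision trees

## 1. Introduction

In the classification noise process of Angluin and Laird (1988), each label is reversed independently with probability $\eta$. Sakakibara (1993) proved a form of Occam's razor for this process: a hypothesis from a small class is accurate if its rate of disagreement with the sample is not much larger than $\eta$. He also gave polynomial-time algorithms that find such hypotheses, *NODL* for the class $k$-DL of decision lists and *NODT* for the class $r$-DT of decision trees of rank $r$.

The two analyses use independence to different extents. For *NODT*, the noise must be typical on each of the $3^n$ subcubes. For *NODL*, it must be typical on each of the $2^{\Theta(n^k)}$ sets that a partial list can leave unexplained. On the basis of the resulting bounds, Sakakibara suggested that the tree algorithm may need fewer examples.

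This article shows that both union bounds reflect real properties of the classes. We consider noise that is only *$t$-wise independent*. Any $t$ examples then have exactly the distribution prescribed by Angluin and Laird, but larger groups of errors may be correlated in a way that depends on the attributes.

For decision lists, the governing quantity is
$$\lambda=\frac{n(\log t)^{1-1/k}}{t^{1/k}} .$$
Fix the noise rate, and let the accuracy $\epsilon$ lie between $2^{-c\lambda}$ and $n^{-C}$, for suitable constants $c$ and $C$. We prove two lower bounds in this range.

- Occam's razor fails, and so does minimizing disagreements, even with $\epsilon^{-A}$ examples. Here $A$ is any constant chosen in advance.
- Every learner needs nearly $\epsilon^{-2}$ examples, even if it knows the distribution and the noise rate.

Conversely, minimizing disagreements succeeds with $n^{O(1)}2^{O(\lambda\log n)}/\epsilon$ examples. A sharper form of this bound shows that the coefficient of $1/\epsilon$ can be made polynomial exactly when $t=\Omega(n^k/\log n)$. We also give a polynomial-time learner that needs only pairwise independence and whose sample size is nearly quadratic in $1/\epsilon$.

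For decision trees of any fixed positive rank, the same results hold with $\lambda=n/t$, and the extra logarithm in the exponent disappears. For example, take $t=n$. Then trees of rank 100 can be learned from $\mathrm{poly}(n)/\epsilon$ examples, while 2-DL cannot be learned from $\mathrm{poly}(n)/\epsilon^{1.99}$ examples.

## 2. Learning from examples with dependent noise

### 2.1. Boolean functions and samples

A *term* is a conjunction of literals over $n$ variables, and a *clause* is a disjunction of literals. A *$k$-CNF* is a conjunction of clauses of size at most $k$. We identify a formula with the subset of $\{0,1\}^n$ that satisfies it. The logarithm $\log$ has base 2.

Let $F_n$ be a class of Boolean functions, $f\in F_n$ the target, and $D$ a distribution on $\{0,1\}^n$. Put $d(f,g)=\Pr_{x\sim D}[f(x)\ne g(x)]$. A function $g$ is an *$\epsilon$-approximation* if $d(f,g)\le\epsilon$, and is *$\epsilon$-bad* otherwise. For a sample $S$, let $F(g,S)$ be the number of examples with which $g$ disagrees. A *minimizer* is a member of $F_n$ for which this number is least.

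### 2.2. Classification noise of limited independence

Let $\eta<1/2$ and put $\theta=1-2\eta$. Assignments $x_1,\dots,x_m$ are drawn independently from $D$ and receive labels $y_i=f(x_i)\oplus e_i$.

In a *$t$-wise independent noise process*, the distribution of $(e_1,\dots,e_m)$ may depend on $D$, on $f$ and on the assignments. For every sequence of assignments, however, any $t$ of the bits $e_i$ must be independent, each equal to 1 with probability $\eta$. Equivalently,
$$\mathbf E\Big[\prod_{i\in I}(e_i-\eta)\ \Big|\ x_1,\dots,x_m\Big]=0\qquad\text{whenever }1\le |I|\le t. \tag{1}$$
The learner's own random choices are independent of the sample. We always assume $t\ge2$.

Let $m^*=m^*(F_n,t,\epsilon,\eta)$ be the least sample size with which some algorithm outputs an $\epsilon$-approximation with probability at least $3/4$, for every target, distribution and $t$-wise independent process. The algorithm knows $\eta$. Neither its running time nor the form of its output is restricted. Our upper bounds will nevertheless use only outputs in $F_n$.

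When the noise rate is known, a noise-tolerant Occam algorithm must return some $g\in F_n$ with
$$\frac{F(g,S)}m\le\eta+\frac{\epsilon\theta}4. \tag{2}$$
Call $S$ *decisive* if the target satisfies (2) and no $\epsilon$-bad member of $F_n$ does. By Occam's razor we mean the assertion that large samples are probably decisive.

### 2.3. Previous research results

The following theorem is our point of comparison.

**Theorem 1 (Sakakibara, 1993, proof of lemma 4; Laird, 1988)** *Suppose that the noise is fully independent. With $O(\ln(|F_n|/\delta)/(\epsilon\theta)^2)$ examples, the sample is decisive with probability at least $1-\delta$. With $O(\ln(|F_n|/\delta)/(\epsilon\theta^2))$ examples, all minimizers are $\epsilon$-approximations with probability at least $1-\delta$.*

Statistical queries later gave efficient noise-tolerant learners whose sample size is nearly quadratic in $1/\epsilon$ (Kearns, 1998; Aslam & Decatur, 1998). The closest lower bound that we know is due to Diakonikolas et al. (2023). They show that a quadratic dependence is necessary for learning margin halfspaces by efficient statistical query algorithms or low-degree tests. Their theorem restricts the learner and keeps the noise independent. Ours allows every learner and enlarges the family of noise processes. Neither implies the other.

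Larsen, Pabbaraju, and Shetty (2026) study a different departure from independence, in which an adversary adds correctly labeled examples. Empirical risk minimization is robust in their model. In ours it can be superpolynomially worse than the best learner.

We borrow the following ideas.

- Moment bounds under limited independence are standard (e.g., Bellare & Rompel, 1994).
- The randomized rounding in lemma 3 is that of Impagliazzo, Lei, Pitassi, and Sorrell (2022).
- Lemma 4 is the sparsification lemma of Impagliazzo, Paturi, and Zane (2001). See Calabro et al. (2006) for its parameters and Dell et al. (2014) for a disjoint version. We include their argument in the form that we need.
- The high-degree Fourier part of a concept underlies the lower bounds for agnostic statistical query learning of Feldman (2012) and Dachman-Soled et al. (2015).
- Siegel (2004) obtains limited independence from expansion, and Daniely and Shalev-Shwartz (2016) encode random constraints as examples by indicator variables.

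### 2.4. Two general tools

The first tool recovers Occam's razor when disagreement sets can be cut into simple pieces.

**Lemma 2** *Let $\mathcal P$ be a family of subsets of $\{0,1\}^n$. Suppose that for all $f,g\in F_n$, the set $\{f\neq g\}$ is a disjoint union of at most $J$ members of $\mathcal P$. Put*
$$K=Jt|\mathcal P|^{4/t}+\ln|F_n| .$$
*Under any $t$-wise independent process, each of the following conclusions holds with probability at least $1-\delta$.*

1. *If $m\ge400K/(\delta\epsilon\theta^2)$, every minimizer is an $\epsilon$-approximation.*
2. *If $m\ge400K/(\delta\epsilon^2\theta^2)$, the sample is decisive.*

*Proof.* Fix the assignments. For a set $R$, let $N(R)$ be the number of indices $i$ with $x_i\in R$, and let $Z(R)$ be the sum of $e_i-\eta$ over those indices.

Let $s$ be the largest even integer not exceeding $t$. The moment $\mathbf E Z(R)^s$ is the same as under full independence. Integrating Hoeffding's tail bound shows that it is at most $(sN(R))^{s/2}$. By Markov's inequality and a union bound, except with probability $\delta/3$,
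$$Z(R)^2\le s\,(3|\mathcal P|/\delta)^{2/s}N(R)\qquad\text{for all }R\in\mathcal P .$$
The Cauchy–Schwarz inequality then gives
$$Z(R)^2\le 3KN(R)/\delta \tag{3}$$
for every disjoint union $R$ of at most $J$ members of $\mathcal P$.

By the Chernoff bound, except with probability $|F_n|e^{-\epsilon m/8}\le\delta/3$, every $\epsilon$-bad $g\in F_n$ has $N(R)\ge\epsilon m/2$, where $R=\{f\ne g\}$. Then $N(R)\ge 200K/(\delta\theta^2)$, so (3) gives $|Z(R)|\le\theta N(R)/8$. Consequently
$$F(g,S)-F(f,S)=\theta N(R)-2Z(R)\ge\tfrac38\epsilon\theta m .$$
This proves the first assertion.

For the second, Chebyshev's inequality also gives $|F(f,S)-\eta m|<\epsilon\theta m/8$, except with probability $16/(\epsilon^2\theta^2m)\le\delta/3$. Thus $f$ satisfies (2) and $g$ does not. □

The second tool answers adaptively chosen questions using only pairwise independence.

**Lemma 3** *Suppose that a procedure adaptively requests the expectations of at most $q$ functions of a noisy example, each with values in $[-1,1]$. Under pairwise independent noise, $m\ge(2q/(\omega\delta))^2$ examples suffice to answer all requests within $\omega$, with probability at least $1-\delta$.*

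*Proof.* Let $G=\lceil 2q/\delta\rceil$. For each request, choose a fresh uniform shift $\zeta\in\{0,\omega/G,\dots,(G-1)\omega/G\}$. Answer with the sample mean, rounded to the nearest point of $\zeta+\omega\mathbb Z$.

Compare this with an ideal run that uses the same shifts and rounds the true expectations. Its answers are accurate, and its $i$-th request is independent of the sample and of the $i$-th shift. The examples are pairwise independent, so the sample mean for this request has expected absolute error at most $m^{-1/2}$. The two rounded values therefore differ with probability at most $1/(\omega\sqrt m)+1/G\le\delta/q$. If they never differ, the two runs coincide. □

## 3. The independence needed for learning decision lists

### 3.1. Decision lists

A decision list is a sequence $\langle(\tau_1,h_1),\dots,(\tau_s,h_s)\rangle$ of distinct terms paired with constants, where $\tau_s=\mathbf{true}$. Its value is given by the first satisfied term. The class $k$-DL$(n)$ uses terms of size at most $k$, of which there are $M\le(2n+1)^k$. It contains $k$-CNF, and the logarithm of its size is polynomial in $n$ (Rivest, 1987).

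For use in section 4 we also allow nesting. A *level-0 list* is a constant, and a *level-$j$ list* is a list whose entries $h_i$ are level-$(j-1)$ lists. A level-$r$ list partitions the assignments among at most $M^r$ constant leaves.

Throughout this section $k$ is fixed and, except in corollary 12, $2\le t\le n^k$. Put
$$\lambda=\frac{n\log t}{(t\log t)^{1/k}},\qquad \lambda^+=\lambda\log\Big(2+\frac{\lambda}{\log t}\Big).$$
Thus $\lambda\le\lambda^+=O(\lambda\log n)$.

### 3.2. Upper bounds

Taking $\mathcal P$ to be all $k$-CNFs in lemma 2 costs a factor $2^{O(n^k/t)}$. We do better by first cutting each formula into sparse ones.

**Lemma 4** *For each integer $2\le\alpha\le n$ there is a family $\mathcal P$ with*
$$\log|\mathcal P|=O\big(n\alpha^{k-1}\log(2n/\alpha)\big)$$
*such that every $k$-CNF is a disjoint union of $2^{O((n/\alpha)\log\alpha)}$ members of $\mathcal P$.*

*Proof.* Regard clauses as nonempty sets of literals, and always delete a clause that properly contains another. We build a binary tree whose nodes are sets $\varphi\wedge\tau$, with $\varphi$ a $k$-CNF and $\tau$ a term. The root is the given formula with $\tau=\mathbf{true}$.

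For $1\le i<j\le k$, call a set $h$ of $j-i$ literals *$(j,i)$-heavy* if it lies in at least $\alpha^i$ clauses of $\varphi$ of size $j$. A node with no heavy set is a leaf. At any other node, choose a heavy $h$ with $(j,i)$ lexicographically least, and form two children.

- The *heart step* adds the clause $h$ to $\varphi$.
- The *petal step* replaces $\tau$ by $\tau\wedge\neg h$. It also adds to $\varphi$ the clause $T\setminus h$ for every clause $T\supset h$ of size $j$.

The children partition their parent according to the truth of $h$. An added clause is a proper subset of a present clause, so it contains no present clause. In particular, no clause is added twice on a path, and the tree is finite.

We claim that, for $1\le i<j\le k$, a set $h'$ of $j-i$ literals never lies in more than $2\alpha^i$ added clauses of size $j$ at one time. Consider a step that adds clauses of size $j$. It uses a $(j',i')$-heavy set $h$ with $j'>j$, so $h'$ lies in fewer than $\alpha^i$ clauses of size $j$ before the step. A heart step adds one clause. In a petal step $i'=j$, and the new clauses containing $h'$ come from clauses of size $j'$ containing $h\cup h'$. There are fewer than $\alpha^i$ of these, since $(j',i)$ precedes $(j',i')$. This proves the claim.

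Let $a_j$ be the number of clauses of size $j$ added along a path from the root to a leaf. Each of them either reaches the leaf or is deleted by a smaller added clause. A leaf has at most $2n\alpha^{j-1}$ clauses of size $j$. Hence
$$a_j\le2n\alpha^{j-1}+\sum_{i=1}^{j-1}2\alpha^ia_{j-i},$$
and by induction $a_j\le2n(3\alpha)^{j-1}$.

A petal step that adds clauses of size $i$ adds at least $\alpha^i$ of them. So a path has at most $p=3^kn/\alpha$ petal steps, and at most $\sum_j a_j\le p\alpha^k$ steps in all. A leaf is determined by the positions of its petal steps. Therefore there are at most $(e\alpha^k)^p$ leaves.

Each leaf is a term conjoined with at most $s=4n\alpha^{k-1}$ clauses. Let $\mathcal P$ consist of all such sets. Then $|\mathcal P|\le4^n(4e(3n)^k/s)^s$, as required. □

**Lemma 5** *Lemma 2 applies to $k$-DL$(n)$ with $K=n^{O(1)}2^{O(\lambda^+)}$.*

*Proof.* The assignments decided by one item of a list form a $k$-CNF. Hence $\{f\ne g\}$ is a disjoint union of at most $M^2$ such formulas. Let $\alpha_0=(t\log t)^{1/k}$, and apply lemma 4 with $\alpha=\min(n,\lceil\alpha_0\rceil)$. Then
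$$\frac n\alpha\log\alpha=O(\lambda+\log n),\qquad \frac{n\alpha^{k-1}}t=O(\lambda),\qquad \frac n\alpha\le1+\frac\lambda{\log t}.$$
Substituting these bounds in the definition of $K$ proves the lemma. □

The analysis of *NODL* uses randomness only to bound the noise on large sets defined by $k$-CNFs. Inequality (3) supplies such a bound, so that analysis also survives whenever $K$ is polynomial.

For smaller $t$ we use the greedy search of Rivest (1987) and of Ehrenfeucht and Haussler (1989), with rounded statistics. For a set $R$, a label $v$ and a number $p\in[0,1/2]$, let
$$Q(R,v,p)=\Pr[x\in R,\ y\ne v]-p\Pr[x\in R].$$

> **ALGORITHM** *BUILD*$(R,j,p)$
>
> *Input:* A set $R$, a level $j$ and a threshold $p$, with access to estimates of $Q$ within $\omega$.
>
> *Output:* A level-$j$ list or "none".
>
> *Procedure:*
> 1. If $j=0$, return a label $v$ whose estimate of $Q(R,v,p)$ is at most $\omega$. If there is no such label, return "none".
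> 2. Otherwise start with an empty list and repeat:
>    - 2.1. Call *BUILD*$(R\wedge\tau,j-1,p)$ for each unused term $\tau$, until a call returns some $h$ other than "none".
>    - 2.2. If every call fails, return "none".
>    - 2.3. Append $(\tau,h)$. If $\tau=\mathbf{true}$, return the list. Otherwise replace $R$ by $R\wedge\neg\tau$.

*Figure 1.* Building a nested list from estimates.

**Lemma 6** *Fix $k$ and $r$. Let a bound $\eta\le\eta_b<1/2$ be given, and put $\theta_b=1-2\eta_b$. Under pairwise independent noise, level-$r$ lists can be learned by level-$r$ lists in polynomial time, with confidence $1-\delta$, from*
$$n^{O(1)}\,\frac{\log^2(2/(\epsilon\theta_b))}{(\epsilon\theta_b\delta)^2}$$
*examples.*

*Proof.* Let $L=M^r$ and $\omega=\epsilon\theta_b/(3L)$. Suppose first that all estimates are within $\omega$.

If $p\ge\eta$ and $f$ agrees on $R$ with a level-$j$ list, then *BUILD*$(R,j,p)$ succeeds. For $j=0$, the correct label has $Q\le0$. For $j>0$, consider at any stage the first unused term $\tau$ of that list. All its earlier terms are false on the current $R$. So $f$ agrees on $R\wedge\tau$ with a level-$(j-1)$ list, and by induction step 2.1 finds a successful call.

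If *BUILD*$(\mathbf{true},r,p)$ returns $g$, then summing $Q$ over the leaves of $g$ gives
$$\eta+\theta\,d(f,g)=\Pr[g(x)\ne y]\le p+2\omega L .$$

Now search for $p$ in $[0,1/2]$ by bisection. Keep a successful value as the upper endpoint, and move the lower endpoint only after a failure. The lower endpoint never exceeds $\eta$. Once the interval has length at most $\omega L$, the list found at the upper endpoint has $d(f,g)\le3\omega L/\theta\le\epsilon$.

The search requests $O(M^{2r}\log(2/(\epsilon\theta_b)))$ estimates, which lemma 3 supplies. □

### 3.3. Lower bounds

We shall hide a random $k$-CNF in the noise. The formula is described by many secret bits, and each example depends on $\ell$ of them. The noise will be $t$-wise independent because, in any group of at most $t$ examples, some example depends mostly on bits that the others do not use.

The main difficulty is to fit enough secret bits into $n$ variables. Giving each of the $\ell$ bits its own group of variables would lose a factor $(\log n)^{k-1}$ at the threshold. We avoid this loss by using dual bases, which let one group of variables address many bits at once.

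Let $w>b\ge1$ be integers. A *key* is a tuple $(u,v_2,\dots,v_k)$ of vectors in $\mathbb F_2^w$ with $u\ne0$ and $\langle u,v_j\rangle=1$ for every $j$. The set $H$ of keys has at least $2^{k(w-1)}$ elements.

A *random batch* consists of $b$ keys $(u^l,v_2^l,\dots,v_k^l)$, drawn as follows. Choose linearly independent vectors $u^1,\dots,u^b$ uniformly. Then choose each $v^l_j$ independently and uniformly subject to
$$\langle u^{l},v_j^l\rangle=1,\qquad \langle u^{l'},v_j^l\rangle=0\quad\text{for }l'\ne l. \tag{4}$$

**Lemma 7** *For every $0<\gamma<1/2$ and $B\ge1$ there are $\rho>0$ and an integer $W\ge2$ with the following property. Let $b\ge1$, $w=Wb$, and let $U\subseteq H$ satisfy $|U|\le\rho|H|$. Then a random batch has at least $\gamma b/4$ keys in $U$ with probability at most $2^{-Bb}$.*

*Proof.* Define $\rho$ by $(2\rho)^{\gamma/4}=2^{-(B+3)}$, and take $W\ge2k+B+2+2\log(1/\rho)$.

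For the calculation, let $u^1,\dots,u^b$ be independent uniform vectors. They are linearly dependent with probability at most $2^{b-w}\le1/2$. So conditioning on linear independence at the end costs at most a factor 2.

For $u\ne0$, let $V(u)$ be the set of tuples $v=(v_2,\dots,v_k)$ that complete $u$ to a key. Let $\nu(u)$ be the fraction of these for which $(u,v)\in U$, and put $\nu(0)=0$. Then $\mathbf E\,\nu(u^l)\le\rho$.

Fix $l$. Let $I_v$ indicate that every $u^{l'}$ with $l'\ne l$ is orthogonal to all components of $v$. Put $\pi=2^{-(b-1)(k-1)}$ and
$$p_l=\pi^{-1}\,\mathbf E_{v\in V(u^l)}\big[1_U(u^l,v)\,I_v\big],$$
with $p_l=0$ if $u^l=0$. Given linearly independent $u^1,\dots,u^b$, the keys of the batch are independent, and the $l$-th lies in $U$ with probability $p_l$.

Given $u^l\ne0$, we have
$$\mathbf E\big(p_l-\nu(u^l)\big)^2=\mathbf E_{v,v'}\Big[1_U(u^l,v)\,1_U(u^l,v')\;\mathbf E\big[(I_v/\pi-1)(I_{v'}/\pi-1)\big]\Big].$$
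If the $2k-2$ components of $v$ and $v'$ are linearly independent, then $I_v$ and $I_{v'}$ are independent with mean $\pi$, and the inner expectation vanishes. Each component is uniform on a set of size $2^{w-1}$, so linear dependence has probability at most $2^{2k-1-w}$. In that case the inner expectation is at most $\pi^{-2}$. The displayed quantity is therefore at most $2^{2kb-w}$.

It follows that $p_l\le\nu(u^l)+\rho$ for all $l$, except with probability $b\,2^{2kb-w}\rho^{-2}$. The variables $\nu(u^l)+\rho$ are independent and have mean at most $2\rho$. A union bound over sets of $\lceil\gamma b/4\rceil$ positions now bounds the probability in the lemma by
$$2\Big(2^b(2\rho)^{\gamma b/4}+b\,2^{2kb-w}\rho^{-2}\Big)\le2^{-Bb}.\qquad\square$$

We now combine batches into assignments. In the next lemma, each assignment $x$ in the support of $D$ determines a set $H(x)$ of $\ell$ keys, and a sign $\sigma_h(x)\in\{0,1\}$ for each $h\in H(x)$. Call a sequence $x_1,\dots,x_m$ *spread* if every nonempty set $I$ of at most $t$ indices contains an $i$ such that fewer than $\gamma\ell$ keys of $x_i$ occur in the other assignments indexed by $I$.

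**Lemma 8** *For every $0<\gamma<1/2$ and $A\ge1$ there are $c_0,C_0>0$ with the following property. If $C_0\log n\le\Lambda\le c_0\lambda$, then there are an integer $\ell$ with $\Lambda-C_0\log n<\ell\le\Lambda$ and a distribution $D$ as above such that:*

1. *Given $H(x)$, the signs are independent and uniform.*
2. *For each choice $z$ of one bit $z_h$ per key, there is a $k$-CNF $f_z$ with only negative literals such that, on the support of $D$, we have $f_z(x)=1$ exactly when $\sigma_h(x)=z_h$ for all $h\in H(x)$.*
3. *A sequence of $m\le2^{A\ell}$ independent draws is spread with probability at least $1-2^{1-\ell}$.*

*Proof.* Apply lemma 7 with $B=4(A+2)/\gamma$. Let $b$ be the least positive integer with $tb\le\rho\,2^{k(Wb-1)}$, and let $w=Wb$. This inequality and the minimality of $b$ give $t\le2^{kw}=O(tb)$. Hence $b=\Theta(\log t)$ and $2^w=O((t\log t)^{1/k})$. Choose $C_0$ so that $b\le C_0\log n$, and put $P=\lfloor\Lambda/b\rfloor$ and $\ell=Pb$.

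Use $P$ disjoint groups of variables, each with its own copy of $H$. A group has a variable $[u;\sigma]$ for each $u\in\mathbb F_2^w$ and $\sigma\in\{0,1\}$. It also has a variable $[j,v]$ for each $2\le j\le k$ and $v\in\mathbb F_2^w$. The total number of variables is $P(k+1)2^w=O(n\Lambda/\lambda)$, which is at most $n$ if $c_0$ is small.

To draw $x$, choose independently in each group a random batch and uniform signs $\sigma_1,\dots,\sigma_b$. Set the variables $[u^l;\sigma_l]$ and $[j,v_j^l]$ to 1, and set all others to 0. By (4), the only keys that can be assembled from the variables set to 1 are the keys of the batch. Thus $x$ determines its keys and signs, and property 1 holds.

For each group and each of its keys $h=(u,v_2,\dots,v_k)$, give $f_z$ the clause
$$\neg\big([u;1-z_h]\wedge[2,v_2]\wedge\dots\wedge[k,v_k]\big).$$
This clause is violated exactly when $h\in H(x)$ and $\sigma_h(x)\ne z_h$. This proves property 2.

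For property 3, fix a set $I$ of $s\le t$ indices and reveal its $sP$ batches in order. Call an occurrence of a key a *repeat* if the key was revealed earlier. Call a batch *crowded* if it has at least $\gamma b/4$ repeats. At most $tb\le\rho|H|$ keys of any group are ever revealed. By lemma 7, each batch is therefore crowded with conditional probability at most $2^{-Bb}$. The probability of at least $\gamma sP/4$ crowded batches is at most
$$2^{sP}\,2^{-B\gamma s\ell/4}\le2^{-(A+1)s\ell}.$$

Outside this event there are fewer than $\gamma s\ell/2$ repeats. Keys that occur more than once then account for fewer than $\gamma s\ell$ occurrences. So some member of $I$ has fewer than $\gamma\ell$ shared keys. Summing over the at most $m^s$ sets of each size $s$, the failure probability is at most $\sum_{s\ge1}2^{-s\ell}\le2^{1-\ell}$. □

Put $\mu=2^{-\ell}$. Every $f_z$ equals 1 with probability exactly $\mu$ under $D$. On the support of $D$,
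$$f_z(x)=\mu\sum_{T\subseteq H(x)}\ \prod_{h\in T}(-1)^{\sigma_h(x)+z_h}.$$
Let $\phi_z(x)$ be the same expression with the sum restricted to $|T|\ge\gamma\ell$. With $H_2$ denoting binary entropy, counting the omitted sets gives
$$|\phi_z(x)-f_z(x)|\le\beta:=2^{-(1-H_2(\gamma))\ell}. \tag{5}$$

Suppose $\beta\le\eta$. For a target $f$, the *decoy experiment* draws a uniform $z'$, independently of the assignments. It then draws the labels independently with
$$\Pr[y_i=1]=\eta+\theta\Big(f(x_i)+\big(1-f(x_i)\big)\phi_{z'}(x_i)\Big). \tag{6}$$
By (5), these numbers lie in $[0,1]$. The *decoy process* uses this experiment when the sequence of assignments is spread, and uses independent noise otherwise.

**Lemma 9** *The decoy process is a $t$-wise independent noise process of rate $\eta$.*

*Proof.* Fix a spread sequence and a set $I$ with $1\le|I|\le t$. By (6),
$$\mathbf E\prod_{i\in I}(e_i-\eta)=\mathbf E_{z'}\prod_{i\in I}\theta\big(1-f(x_i)\big)\phi_{z'}(x_i).$$
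Choose $i\in I$ with fewer than $\gamma\ell$ shared keys. Every monomial of $\phi_{z'}(x_i)$ involves a bit $z'_h$ on which no other factor depends. Averaging over that bit gives zero, so (1) holds. □

**Lemma 10** *Let $F_n$ contain $k$-CNF and satisfy $\ln|F_n|=n^{O(1)}$. Fix $0<\eta<1/2$, $0<\kappa\le1/4$ and $A\ge2$. There are $c_1,C_1>0$ such that, for all large $n$ and all $\epsilon$ with $2^{-c_1\lambda}\le\epsilon\le n^{-C_1}$, some distribution $D$ from lemma 8 has the following properties.*

1. *Consider any learner that uses $m\le\epsilon^{-2+\kappa}$ examples, even one that knows $D$ and $\eta$. For some target $f_z$, its output under the decoy process is $\epsilon$-bad with probability at least $0.4$.*
2. *Let the target be the constant 0, and let $\epsilon^{-3/2}\le m\le\epsilon^{-A}$. Under the decoy process, with probability at least $0.9$, some $\epsilon$-bad $k$-CNF has fewer disagreements than every $\epsilon$-approximation in $F_n$.*

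*Proof.* Choose $\gamma$ so small that $2(1-\gamma)(1-H_2(\gamma))\ge2-\kappa/2$. Apply lemma 8 with $2A$ in place of $A$ and with $\Lambda=\log(\theta/(10\epsilon))$. Take $c_1=c_0$. If $C_1$ is large, the lemma applies and gives $\ell\ge(1-\gamma)\log(1/\epsilon)$. Hence
$$\mu\ge10\epsilon/\theta,\qquad \beta^2\le\epsilon^{2-\kappa/2},\qquad \epsilon^{-A}\le2^{2A\ell}.$$
Both $\mu$ and $\beta$ tend to zero as $n$ grows. The decoy process and the decoy experiment can be coupled so that they differ with probability at most $2\mu$. It therefore suffices to analyze the experiment.

*Part 1.* Choose the target $f_z$ with $z$ uniform. Compare (6) with a reference experiment in which
$$\Pr[y_i=1]=\eta+\theta\,(f_z\vee f_{z'})(x_i).$$
Given $z$, $z'$ and the assignments, the two label probabilities differ by at most $\beta$, and the reference probability is $\eta$ or $1-\eta$. The relative entropy per label is thus at most $\beta^2/(\eta(1-\eta))$. By Pinsker's inequality, the two joint distributions of $(z,z',S)$ are within total variation distance $\beta\sqrt{m/\eta}=o(1)$.

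The reference experiment is symmetric in $z$ and $z'$. Moreover,
$$\mathbf E_{z,z'}\Pr_D[f_z=f_{z'}=1]=\mu^2.$$
By Markov's inequality, $d(f_z,f_{z'})\ge\mu>2\epsilon$ except with probability $2\mu$. In that case no hypothesis is within $\epsilon$ of both functions. By symmetry, the learner succeeds in the reference experiment with probability at most $1/2+\mu$. Its average success probability under the decoy process is therefore at most $1/2+o(1)$, and some $z$ has the stated property.

*Part 2.* Fix $z'$ and let $g=f_{z'}$, which is $\epsilon$-bad since $\mu>\epsilon$. The examples are now independent, and
$$F(0,S)-F(g,S)=\sum_i g(x_i)(2y_i-1).$$
Each summand has mean at least $\mu\theta(1-2\beta)\ge3\mu\theta/4$ and variance at most $\mu$. By Chebyshev's inequality, except with probability $16/(\mu\theta^2m)=o(1)$, the sum is at least $\mu\theta m/2\ge5\epsilon m$.

On the other hand, the Chernoff bound shows that an $\epsilon$-approximation of 0 equals 1 on at least $5\epsilon m$ examples with probability at most $2^{-\epsilon m}$. We have $\epsilon m\ge n^{C_1/2}$. For large $C_1$, a union bound over $F_n$ therefore shows that, with probability $1-o(1)$, every $\epsilon$-approximation $h\in F_n$ satisfies $F(h,S)>F(0,S)-5\epsilon m$. When both events hold, $F(h,S)>F(g,S)$ for every such $h$. □

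### 3.4. The threshold for $k$-DL

We can now state the main theorem.

**Theorem 11** *Fix $k\ge1$, $0<\eta<1/2$, $0<\kappa\le1/4$ and $A\ge2$. There are $c,C>0$ such that the following hold for $k$-DL$(n)$, for all large $n$, all $2\le t\le n^k$ and all $0<\epsilon\le n^{-C}$.*

1. *We have*
$$m^*\le\frac{n^C}{\epsilon}\,\min\Big\{\frac{\log^2(1/\epsilon)}\epsilon,\ 2^{C\lambda^+}\Big\}.$$
*Moreover, a sample of size at least $n^C2^{C\lambda^+}/\epsilon^2$ is decisive with probability at least $3/4$.*

2. *If $\lambda\ge C\log n$, then*
$$m^*\ge\frac1\epsilon\,\min\Big\{\frac1{\epsilon^{1-\kappa}},\ 2^{c\lambda}\Big\}.$$

3. *Suppose that $\epsilon\ge2^{-c\lambda}$ and $\epsilon^{-3/2}\le m\le\epsilon^{-A}$. For some target, distribution and $t$-wise independent process, with probability at least $0.9$, a sample of size $m$ is not decisive and all its minimizers are $\epsilon$-bad.*

*Proof.* Part 1 follows from lemmas 2, 5 and 6. Let $c=c_1/2$, and take $C\ge\max(C_1,C_1/c_1)$. Part 3 follows from lemma 9 and part 2 of lemma 10: if the target satisfies (2), then so does the bad formula with fewer disagreements.

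For part 2, let $\epsilon_0=2^{-c_1\lambda}$, so that $\epsilon_0\le n^{-C_1}$. If $\epsilon\ge\epsilon_0$, part 1 of lemma 10 applies directly.

Otherwise take the distribution $D$ of lemma 10 for accuracy $\epsilon_0$. Put $q=\epsilon/\epsilon_0$ and $m_0=\lfloor\epsilon_0^{-2+\kappa}\rfloor$. Let $D'$ draw from $D$ with probability $q$, and return the all-zero assignment otherwise. Every $f_z$ equals 1 at that assignment. Error at most $\epsilon$ under $D'$ implies error at most $\epsilon_0$ under $D$.

Suppose $m^*\le m_0/(20q)$. Given $m_0$ examples from $D$, we simulate $m^*$ examples from $D'$ by inserting all-zero assignments with fresh independent noise. By Markov's inequality, we run out of examples with probability at most $1/20$. Apart from that event, the simulation follows a $t$-wise independent process, because (1) is preserved by discarding examples and by inserting independently labeled ones. We obtain a learner for $D$ that succeeds with probability at least $0.7$, contrary to lemma 10. Hence, for large $n$,
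$$m^*>\frac{m_0}{20q}\ge\frac{\epsilon_0^{-1+\kappa}}{40\epsilon}\ge\frac{2^{c\lambda}}\epsilon.\qquad\square$$

**Corollary 12** *Fix $k\ge1$ and $0<\eta<1/2$, and let $t=t(n)\ge2$. The following are equivalent for $k$-DL$(n)$.*

1. *$t=\Omega(n^k/\log n)$.*
2. *Above some sample size polynomial in $n$ and $1/\epsilon$, the sample is decisive with probability at least $3/4$, for every target, distribution and $t$-wise independent process.*
3. *Above some such sample size, minimizing disagreements gives an $\epsilon$-approximation with probability at least $3/4$, in the same generality.*
4. *$m^*\le n^{O(1)}/\epsilon$ for all $\epsilon$.*
5. *For some $\kappa>0$, $m^*\le n^{O(1)}/\epsilon^{2-\kappa}$ for all $\epsilon$.*

*Proof.* Assume 1. Decreasing $t$ only admits more processes, so we may suppose $t\le n^k$. Then $\lambda=O(\log n)$ and $\lambda/\log t=O(1)$, so $\lambda^+=O(\log n)$. Lemmas 2 and 5 give 2, 3 and 4, and 4 implies 5.

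If 1 fails, then $t=o(n^k/\log n)$ along an infinite sequence of values of $n$. Since $\lambda^k=n^k(\log t)^{k-1}/t$, the ratio $\lambda/\log n$ tends to infinity along this sequence. For any fixed $A$ and $\kappa$, parts 2 and 3 of theorem 11 therefore apply with $\epsilon=n^{-C'}\ge2^{-c\lambda}$, where the constant $C'$ is as large as we wish.

Choosing $A$ larger than the degree of a proposed polynomial refutes 2 and 3. Applying the theorem with a smaller $\kappa$ than the one proposed, and choosing $C'$ large, refutes 5 and hence 4. □

## 4. The independence needed for learning decision trees

### 4.1. Decision trees

A leaf has *rank* 0. A tree whose two subtrees have ranks $r_0$ and $r_1$ has rank $\max(r_0,r_1)$ if these differ, and $r_0+1$ if they are equal (Ehrenfeucht & Haussler, 1989). Let $r$-DT$(n)$ be the class of functions computed by trees of rank at most $r$.

This is exactly the class of level-$r$ lists over terms of size at most 1. Indeed, a nontrivial tree of rank at most $r$ has a subtree of rank at most $r-1$. We make that subtree the first entry of a list and continue in the other subtree, dropping any repeated literal. Conversely, joining a tree of rank at most $r-1$ to one of rank at most $r$ gives rank at most $r$.

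In particular, $\ln|r\text{-DT}(n)|=n^{O(1)}$ for fixed $r$, and $r$-DT$(n)$ contains 1-CNF when $r\ge1$.

### 4.2. The threshold for trees of rank $r$

**Theorem 13** *Fix $r\ge1$. For $2\le t\le n$, all three parts of theorem 11 hold for $r$-DT$(n)$, with both $\lambda$ and $\lambda^+$ replaced by $n/t$. Corollary 12 holds for $r$-DT$(n)$, with its first condition replaced by $t=\Omega(n/\log n)$.*

*Proof.* The assignments that reach a given leaf of $f$ and a given leaf of $g$ form a subcube or the empty set. So lemma 2 applies with $\mathcal P$ the family of $3^n$ subcubes and $J=(2n+1)^{2r}$. This gives $K=n^{O(1)}3^{4n/t}$. Lemma 6, with $k=1$, gives the other upper bound.

Lemma 10 applies with $k=1$, for which $\lambda=n/t$. The proofs of theorem 11 and corollary 12 now go through unchanged. □

The analysis of *NODT* needs only a bound on the noise in large subcubes, so by (3) it also survives above this threshold.

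Every tree of rank $r$ is an $r$-decision list (Blum, 1992), so one may apply the razor to trees through the larger class. For $r\ge2$ this has a real cost. At $t=n$, samples of polynomial size are decisive for $r$-DT but not for $r$-DL, even when the target is a constant.

## 5. Conclusions

For fixed width, rank and noise rate, we have determined, up to constant factors, how far the independence assumption behind noise-tolerant Occam algorithms can be weakened. The razor needs independence of order $n^k/\log n$ for $k$-DL, and of order $n/\log n$ for trees. Below these thresholds the classes remain learnable in polynomial time. However, a small number of disagreements no longer certifies accuracy, and the best exponent of $1/\epsilon$ rises from 1 to 2 for every learner.

Several questions remain open. For $k\ge2$ and $t$ well below the threshold, the exponents $\lambda$ and $\lambda^+$ differ by a logarithmic factor. We have not optimized the polynomial factors in $n$, and our lower bounds require $\epsilon$ to be polynomially small in $n$. Finally, our examples defeat the acceptance condition (2), but they do not show that *NODL* with a fixed order of search must fail. It would be interesting to know how much independence that particular search needs.
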